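# Connectedness of the constraint manifold in moment constrained optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment constrained optimal transport (MCOT) with $K$ equally weighted particles can be solved numerically by running an overdamped Langevin process on the set of configurations that satisfy the moment constraints. The analysis of such processes assumes that this set is connected. We determine when this holds for large $K$. If the test functions are the polynomials of degree at most $t$ on $\mathbb R^d$, it holds for every marginal law with a density if and only if $d=1$, $t\le3$ or $(d,t)=(2,4)$. For even $t$ these are Hilbert's cases, in which nonnegative polynomials are sums of squares, and the homotopy groups then vanish up to a degree proportional to $K$. In all other cases of even degree, and for the hyperbolic crosses used in 3D computations, there is an open set of moments for which the number of components grows at least like a power of $K$, even up to relabelling.

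## 1 Introduction

Symmetric multimarginal optimal transport with Coulomb cost describes the strongly correlated limit of density functional theory. Grid discretizations of this problem grow exponentially with the number $M$ of electrons. The MCOT relaxation [2] avoids this by prescribing only $N$ moments of the marginal law; see [3] for recent developments.

Alfonsi, Coyaud and Ehrlacher [1] solve the relaxed problem with $K$ particles. When the weights are free and $K\ge2N+6$, they prove that any two feasible points are joined by a feasible path. Their 3D computations, however, freeze the weights at $1/K$ and run a Langevin process on the resulting constraint set $\mathcal M^K$. The convergence theory that they invoke assumes that this set is arc connected. We ask whether taking enough particles makes this assumption true.

Points of $\mathcal M^K$ are equal-weight cubature rules, whose existence for large $K$ goes back to Seymour and Zaslavsky [4]. In dimension one, $\mathcal M^K$ is a Vandermonde variety. Arnold, Givental and Kostov [5] showed that its quotient by permutations is contractible or empty. Basu and Riener [6] studied its cohomology, and connectivity algorithms built on [5] appear in [7]. These works rely on ordering the points on the line. For $t=2$, the set is a Stiefel manifold. We know of no earlier answer for $d\ge2$ and $t\ge3$.

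Our first contribution is the list of all dimensions and total degrees for which connectedness holds, together with the vanishing of higher homotopy groups in Hilbert's cases. Our second contribution shows that the failure is robust. It persists for all large $K$ and on an open set of moments, and it occurs for the test functions used in 3D in [1].

The results are stated in Section 2, and Section 3 draws their consequences for the Langevin method. The proofs are given in Sections 4 to 6.

## 2 Mathematical properties of the constraint set

### 2.1 Fixed-weight configurations

We consider two spaces $\mathcal V$ of test functions on $\mathbb R^d$. One is the space $\mathcal P_t$ of polynomials of degree at most $t$. The other is the hyperbolic cross
$$\mathcal H_L=\operatorname{span}\Big\{x^\alpha:\ \prod_{i=1}^d(\alpha_i+1)\le L\Big\}.$$
The computations of [1] use $\mathcal P_t$ for $d=1$, and $\mathcal P_2$ or $\mathcal H_L$ with $7\le L\le12$ for $d=3$.

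Let $\Phi:\mathbb R^d\to\mathbb R^N$ list the nonconstant monomials of $\mathcal V$. A probability measure $\mu$ is *admissible* if it has a density and $\Phi\in L^1(\mu)$. We then set $m=\int\Phi\,d\mu$.

A configuration of $K$ particles $X^1,\dots,X^K\in(\mathbb R^d)^M$ is a list $Y=(y_1,\dots,y_n)$ of $n=KM$ points of $\mathbb R^d$. We put
$$\nu_Y=\frac1n\sum_{i=1}^n\delta_{y_i},\qquad\Gamma_n(Y)=\int\Phi\,d\nu_Y,\qquad\mathcal M^K=\mathcal M_n(m)=\Gamma_n^{-1}(m).$$
This set is compact whenever $|x|^2\in\mathcal V$. We denote by $b_n(m)$ the number of connected components of its quotient by permutations of the $n$ points.

### 2.2 Main results

**Theorem 1.** *Let $\mathcal V=\mathcal P_t$ and $M\ge1$. The following are equivalent.*

1. *For every admissible $\mu$, the set $\mathcal M^K$ is nonempty and path connected for all large $K$.*
2. *$d=1$, or $t\le3$, or $(d,t)=(2,4)$.*

For even $t$, this is the list of cases in which every nonnegative element of $\mathcal P_t$ is a sum of squares [8]. In these cases much more is true.

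**Theorem 2.** *Let $\mathcal V=\mathcal P_t$ with $d=1$, $t\le2$ or $(d,t)=(2,4)$, and let $\mu$ be admissible. There is $c>0$ such that, for all large $n$, the set $\mathcal M_n(m)$ is nonempty and every continuous map $\mathbb S^j\to\mathcal M_n(m)$ with $0\le j\le cn$ extends to the ball.*

The order $n$ is optimal. Indeed, for $t\ge2$ and almost every such $m$, the set is a closed manifold of dimension $dn-N$.

**Theorem 3.** *Let $d\ge2$. Let $\mathcal V=\mathcal P_{2k}$ with $k\ge2$ and $(d,k)\ne(2,2)$, or $\mathcal V=\mathcal H_L$ with $L\ge7$. There exist a nonempty open set $\Omega\subset\mathbb R^N$ of moment vectors of Gaussian mixtures, an integer $e\ge1$ and constants $c,n_0>0$ such that*
$$b_n(m)\ge c\,n^e\qquad\text{for all }m\in\Omega\text{ and }n\ge n_0.$$
*For $\mathcal P_{2k}$ with $k\ge12$ one can take $e\ge k^d/4$, whereas $b_n(m)\le C_{d,k}\,n^{(2k)^d}$ for all $m$ and $n$.*

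Thus, in fixed dimension $d\ge2$ and high even degree, the worst growth exponent is of the order of the number $N$ of constraints.

The mechanism is the following. For $P\in\mathcal V$, the sum $\sum_iP(y_i)$ is constant on $\mathcal M_n(m)$. If all the points lie deep in wells of $P$, none of them can leave its well. When $\mu$ has a density, these wells cannot all be global minima, so the issue is how many *local* minima a polynomial can have, and in which positions.

**Remark.** Our thresholds in $K$ are not effective. For $t=3$ and $d\ge2$ we prove connectedness only. For odd $t\ge5$ we obtain disconnection for one marginal law and infinitely many $K$.

## 3 Consequences for constrained Langevin processes

In the cases of Theorem 1 with $t\ge2$, Sard's theorem shows that $\mathcal M^K$ is a smooth compact connected manifold for almost every admissible $m$ and all large $K$. Both geometric assumptions of [1, Section 3.1] then hold.

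In the cases of Theorem 3, the process can be confined far from the optimum. For $\varepsilon\ge0$, consider the Coulomb energy
$$V^K(Y)=\frac1K\sum_{l=1}^K\ \sum_{1\le a<b\le M}\frac1{\varepsilon+|X^l_a-X^l_b|}.$$

**Corollary 4.** *Let $\mathcal V$ be as in Theorem 3. There exist an integer $s$, equal to $\lfloor(L-1)/2\rfloor^d$ for $\mathcal H_L$, and a Gaussian mixture $\mu$ with the following properties. For each $M>s$ there is $C>0$ such that, for all large $K$ and all $\varepsilon\ge0$:*

1. *the differential of the constraints has full rank on $\mathcal M^K$;*
2. *$\inf_{\mathcal M^K}V^K\le C$;*
3. *$V^K\ge(\varepsilon+CK^{-1/2})^{-1}$ on an entire component of $\mathcal M^K$.*

A constrained process has continuous paths, so it never leaves such a component, whatever the temperature. The corollary covers $d=3$, $M=100$ and $N=27,37,43,52$, which are parameters used in [1]. It does not assert that the marginal laws tested there are affected, nor that a random initialization meets these components.

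## 4 Proof of Theorem 2

### 4.1 Preliminary results

We use the basic theory of semialgebraic sets [9] and two further classical facts.

* If a real polynomial map of the plane has a real zero that is isolated in $\mathbb C^2$ and has multiplicity $p$, its local degree there is at most $\sqrt p$ in absolute value [10, Theorem 2.1].
* Vectors of $\mathbb R^p$ with norms at most $1$ and sum zero can be ordered so that all partial sums have norm at most $p$ (Steinitz's lemma [11]).

A polynomial whose gradient vanishes on an open set is constant. Hence every nonempty open subset of $\mathbb R^d$ contains points $\xi_1,\dots,\xi_N$ with
$$\sum_{l=1}^ND\Phi(\xi_l)D\Phi(\xi_l)^T\succ0.\tag{1}$$

Every interior point of $\operatorname{conv}\Phi(\mathbb R^d)$ is the moment vector of a Gaussian mixture. Indeed, convolution with $\mathcal N(0,\sigma^2I)$ acts on moment vectors by an affine map that tends to the identity as $\sigma\to0$.

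For a smooth function $U$, let
$$\Sigma(U)=\{x:\nabla U(x)=0,\ \nabla^2U(x)\succeq0\}.$$

**Lemma 5.** *Let $g,\psi$ be smooth, let $Y$ be a critical point of $G(Y)=\int g\,d\nu_Y+\psi(\Gamma_n(Y))$, and put $U=g+\nabla\psi(\Gamma_n(Y))\cdot\Phi$. Then $\nabla U(y_i)=0$ for all $i$. If $\ell$ of the $y_i$ lie outside $\Sigma(U)$, then $\nabla^2G(Y)$ has at least $\ell-N$ negative eigenvalues.*

*Proof.* We have $\nabla_{y_i}G=\frac1n\nabla U(y_i)$. On $\ker D\Gamma_n(Y)$, which has codimension at most $N$, the Hessian coincides with $\frac1n\bigoplus_i\nabla^2U(y_i)$. ∎

We shall use the following penalization. Let $\mathcal C$ be a component of a compact $\mathcal M_n(m)$. Let $Y_\delta$ minimize
$$G_\delta(\nu_Y)=\int g\,d\nu_Y+\frac1{2\delta}\Big|\int\Phi\,d\nu_Y-m\Big|^2\tag{2}$$
over a compact neighbourhood of $\mathcal C$ that meets no other component. The minimum is at most $\min_{Y\in\mathcal C}\int g\,d\nu_Y$, so $\operatorname{dist}(Y_\delta,\mathcal C)\to0$ as $\delta\to0$. In particular $Y_\delta$ is a local minimizer for small $\delta$.

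The next lemma is a form of the degree principle, see [12].

**Lemma 6.** *Let $\mathcal V=\mathcal P_t$ with $t\ge2$. For all $m$ and $n$, every component of $\mathcal M_n(m)$ contains a configuration with at most $t^d$ distinct points. Moreover $b_n(m)\le C_{d,t}\,n^{t^d}$.*

*Proof.* Take $g=\sum_ax_a^{t+1}$ in (2). For $P\in\mathcal P_t$, the system $\nabla(g+P)=0$ has no solution at infinity, hence at most $t^d$ solutions. Apply Lemma 5 and let $\delta\to0$.

There are at most $(n+1)^{t^d}$ choices of multiplicities. For each of them, the positions solve a system of degree $t$ in $dt^d$ unknowns. By the Milnor–Thom bound, its solution set has a bounded number of components. ∎

Fix a smooth compactly supported $\chi\ge0$ and set $A=\chi\,D\Phi\,D\Phi^T$.

**Lemma 7.** *For each $\kappa>0$ there are $\eta,C>0$, independent of $n$, with the following property. On the set*
$$\Big\{Y:\ \int A\,d\nu_Y\succeq\kappa I,\quad|\Gamma_n(Y)-m|\le\eta\Big\}$$
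*there is a continuous map into $\mathcal M_n(m)$ that moves each point by at most $C|\Gamma_n(Y)-m|$.*

*Proof.* Replace each $y_i$ by $y_i+\chi(y_i)D\Phi(y_i)^T\lambda$, with $\lambda\in\mathbb R^N$. The new moment vector has derivative $\int A\,d\nu_Y$ at $\lambda=0$. Its second derivatives are bounded on $|\lambda|\le1$, uniformly in $Y$ and $n$. The inverse function theorem concludes. ∎

### 4.2 Second-order points in Hilbert's cases

A nonconstant polynomial in one variable satisfies
$$2\,\#\Sigma(P)\le\deg P.\tag{3}$$
Indeed, a point of $\Sigma(P)$ is either a multiple zero of $P'$ or a simple zero at which $P'$ increases. Between two consecutive zeros of the latter kind, $P'$ passes from positive to negative values. It does so at a zero that lies outside $\Sigma(P)$ or has multiplicity at least three. Hence $\deg P'\ge2\,\#\Sigma(P)-1$.

Write $P_{[j]}$ for the homogeneous part of degree $j$. The count of extrema below is in the spirit of [13]; second-order points of cubics are studied in [14].

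**Lemma 8.** *Let $t=2k$, with $(d,t)$ as in Theorem 2, and let $P\in\mathcal P_t$ be nonconstant. There is a nonzero $q\in\mathcal P_k$ that vanishes on $\Sigma(P)$ and such that $q_{[k]}$ vanishes on $\Sigma_\infty=\{v\ne0:\nabla P_{[2k]}(v)=0\}$.*

*Proof.* If $k=1$, take a nonzero partial derivative of $P$. If $d=1$, use (3): either $\Sigma_\infty$ is empty, or $\deg P<2k$ and we may take $\deg q<k$. The same choice works when $P$ depends on a single linear form. Assume now that $(d,t)=(2,4)$ and that $P$ is not of this kind.

*Case 1: $\deg P\le3$.* By (3), $P$ is constant on every line through two points of $\Sigma(P)$. Three noncollinear points of $\Sigma(P)$ would force $P=c+\kappa\ell_1\ell_2\ell_3$, with affine $\ell_i$ defining the sides of their triangle. They would then be saddles. So we may take $\deg q=1$.

*Case 2: $\deg P=4$ and $P$ has finitely many complex critical points.* The set $\Sigma_\infty$ consists of $\sigma\le2$ directions, given by the multiple real linear factors of $P_{[4]}$. Perturb $P$ to a quartic $\tilde P$ with nine nondegenerate complex critical points, whose leading form is square-free with $\rho\ge2\sigma$ real linear factors.

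Writing this form as $r^4h(\theta)$, its gradient is $r^3e^{i\theta}(4h+ih')$, which has winding number $1-\rho$. Suppose that $\tilde P$ has $a$ real extrema, $b$ real saddles and $c$ conjugate pairs of critical points. Then $a-b=1-\rho$ and $a+b+2c=9$, so $a+c\le5-\sigma$.

A point $z\in\Sigma(P)$ of multiplicity $p$ splits into $p$ critical points of $\tilde P$. If they were all real saddles, the local degree at $z$ would be $-p$. This forces $p=1$ and makes $z$ a saddle, which is excluded. Hence $\#\Sigma(P)\le a+c\le5-\sigma$. Take for $q$ a conic through $\Sigma(P)$ and the $\sigma$ points at infinity.

*Case 3: $\deg P=4$ and the partial derivatives share an irreducible complex factor $f$.* Then $P$ equals a constant $c$ on $\{f=0\}$, and $f^2$ divides $P-c$.

If $f$ is a real line, choose coordinates with $P=c+x_2^2h$ and take $q=x_2\,\partial_1h\ne0$. This works because $\partial_1P=x_2q$ and $\partial_1P_{[4]}=x_2q_{[2]}$.

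Otherwise $P=c+\kappa g^2$ with $g$ real of degree two. Indeed, if $f$ is a conic, then $\bar f$ also divides the cubics $\partial_iP$, so it is proportional to $f$. If $f$ is a nonreal line, it meets $\bar f$, since otherwise $P$ would depend on a single linear form; then $g=f\bar f$.

Now $g_{[2]}$ vanishes on $\Sigma_\infty$, and $g$ has at most one critical point $z_0$. We take $q=g$ unless $z_0\in\Sigma(P)$ and $g(z_0)\ne0$. In that case $\nabla^2g$ is invertible and $\kappa g(z_0)\nabla^2g\succeq0$. So $\nabla^2g$ is definite, say positive, and $\Sigma_\infty=\emptyset$. Either $g(z_0)>0$ and $\{g=0\}$ is empty, or $\kappa<0$ and this ellipse avoids $\Sigma(P)$. Thus $\Sigma(P)=\{z_0\}$, and a line will do. ∎

### 4.3 The Morse argument

For $t=1$ the set $\mathcal M_n(m)$ is an affine space, so let $t\ge2$ and $k=\lfloor t/2\rfloor$. We follow the pattern of the Morse-theoretic proof of the Lefschetz theorem [15].

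Let $H(m')=(m'_{\alpha+\beta})_{|\alpha|,|\beta|\le k}$, with $m'_0=1$, be the moment matrix, and let $\mathcal O=\{m':H(m')\succ0\}$. Since $\mu$ has a density, $m\in\mathcal O$. On $\mathcal O$, set
$$\psi(m')=\operatorname{tr}\big(H(m)^{-1}H(m')\big)-\log\det H(m')+|m'-m|^2+\text{const},$$
normalized by $\psi(m)=0$. This function is strictly convex, has compact sublevel sets, and its only critical point is $m$. So $F=\psi\circ\Gamma_n$ has compact sublevel sets and vanishes exactly on $\mathcal M_n(m)$.

**Lemma 9.** *For each $b>0$ there is $c>0$ such that, for large $n$, the Hessian of $F$ has at least $cn-N$ negative eigenvalues at every critical point with $0<F\le b$.*

*Proof.* Otherwise, Lemma 5 gives configurations $Y_n$ with $F(Y_n)\le b$ and polynomials $P_n$, of norm one and without constant term, with two properties. All points of $Y_n$ are critical for $P_n$, and all but $o(n)$ of them lie in $\Sigma(P_n)$. We may assume that $P_n\to P$.

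Take $q$ from Lemma 8, or of degree $\#\Sigma(P)\le k$ and vanishing on $\Sigma(P)$ if $t$ is odd. We show that $\int q^2d\nu_{Y_n}\to0$. This is a contradiction, since $H(\Gamma_n(Y_n))$ is uniformly positive definite.

Bounded sequences of points of $\Sigma(P_n)$ accumulate only on $\Sigma(P)$. So the integral over any fixed ball tends to zero, and it remains to control the tails. Note that $\int|x|^{2k}d\nu_{Y_n}$ is bounded.

If $t$ is even, critical points of $P_n$ that tend to infinity have their limiting directions in $\Sigma_\infty$. Along them, $q^2=o(|x|^{2k})$, which suffices.

If $t$ is odd, then $d=1$. When $\deg P<2k$, (3) gives $\deg q<k$. Otherwise at most one zero of $P_n'$ is unbounded. The bound on the moment of order $t$ then bounds $\int|x|^td\nu_{Y_n}$, and $\deg q^2<t$. ∎

**Lemma 10.** *There are $b,c'>0$ such that, for large $n$, the set $\{F\le b\}$ is nonempty and every continuous $f:\mathbb S^j\to\mathcal M_n(m)$ with $j\le c'n$ extends to a map from the ball into $\{F\le b\}$.*

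*Proof.* Use the maximum norm on $(\mathbb R^d)^n$. Let $\mathcal K$ consist of the origin and the points $rY$ with $0\le r\le1$ and $Y\in\mathcal M_n(m)$. On $\mathcal K$, both $\Gamma_n$ and $\int|x|^{2k}d\nu_Y$ are bounded independently of $n$. Since $t-1\le2k$, moving a point of $\mathcal K$ by at most $2h\le1$ changes $\Gamma_n$ by at most $C_1h$. Fix $h$ with $\bar B(m,C_1h)\subset\mathcal O$.

Let $D=\dim\mathcal P_k$. Choose $\zeta_1,\dots,\zeta_D\in\mathbb R^d$ such that no nonzero element of $\mathcal P_k$ has a zero in each of the lattices $\zeta_l+h\mathbb Z^d$. This excludes only countably many proper algebraic subsets. Assign these lattices cyclically to $y_1,\dots,y_n$. This defines a cubical decomposition of $(\mathbb R^d)^n$.

Let $Y$ lie in the $(j+1)$-skeleton and within $2h$ of $\mathcal K$, where $j+1\le n/(4D)$. Split its points into consecutive groups of $D$. At most $j+1$ groups contain a point that is off its lattice. By Markov's inequality, at most $n/(4D)$ groups contain a point outside a fixed ball.

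The remaining groups number at least $n/(4D)$. Each is one of finitely many unisolvent sets for $\mathcal P_k$. So $H(\Gamma_n(Y))$ is uniformly positive definite, and $F(Y)\le b$ for a fixed $b$. A vertex near the origin shows that such $Y$ exist. We also take $b\ge\max_{\bar B(m,C_1h)}\psi$.

Approximate the cone $r\omega\mapsto rf(\omega)$ within $h$ by a Lipschitz map. Push it into the $(j+1)$-skeleton by radial projections from points missed by the image, cube by cube in decreasing dimension, as in [16]. Each value moves by at most $h$. The resulting ball lies in $\{F\le b\}$, and so does the linear homotopy from its boundary to $f$. ∎

*Proof of Theorem 2.* Take $b$ from Lemma 10, and $c$ from Lemma 9 applied with $b+1$. For large $n$, the minimum of $F$ cannot be positive, by Lemma 9. So $\mathcal M_n(m)\ne\emptyset$.

This compact semialgebraic set is a neighbourhood retract. Choose a regular value $a>0$ so small that $\{F\le a\}$ retracts onto it, and a regular value $b'\in(b,b+1)$.

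A small $C^2$ perturbation makes $F$ a Morse function on $\{a\le F\le b'\}$, with all indices at least $cn-N$. Thus $\{F\le b'\}$ is obtained from $\{F\le a\}$, up to homotopy, by attaching cells of dimension at least $cn-N$.

If $j\le c'n$ and $j+1<cn-N$, the ball given by Lemma 10 can therefore be deformed into $\{F\le a\}$ with its boundary fixed. Composing with the retraction gives the required extension. ∎

## 5 Proof of Theorem 3

For a finite set $Z=\{z_1,\dots,z_s\}\subset\mathbb R^d$, let
$$W(Z)=\{Q\in\mathcal V:\nabla Q=0\text{ on }Z\}.$$
We call $Q\in W(Z)$ *singular on $Z$* if it also vanishes on $Z$. We call $Z$ *confining* if:

* it consists of nondegenerate local minimizers of one polynomial $P\in\mathcal V$;
* the only elements of $W(Z)$ with integer values on $Z$ are constants.

The second condition implies that no nonzero element of $\mathcal V$ is singular on $Z$.

### 5.1 Confining sets produce components

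**Proposition 11.** *If $Z$ is confining, then $e=s-\dim W(Z)\ge1$, and the lower bound of Theorem 3 holds with this exponent.*

*Proof.* Write $P^*$ and $z_j^*$ for the given data. For $P$ near $P^*$, let $z_j=z_j(P)$ be the nearby minimizers. Fix $r,\kappa>0$ such that the balls $B_j=\bar B(z_j^*,2r)$ are disjoint and, for $P$ near $P^*$,
$$|z_j-z_j^*|<r,\qquad P(x)-P(z_j)\ge\kappa|x-z_j|^2\quad\text{on }B_j.\tag{4}$$

*Step 1: a submersion.* Let $E\subset\mathbb R^N$ be the sum of the ranges of the $D\Phi(z_j^*)$, and let $v_j=\Phi(z_j^*)-\Phi(z_1^*)$. A subgroup of $\mathbb R^N$ is dense if and only if no nonzero linear form maps it into $\mathbb Z$. Since $Z$ is confining,
$$E+\mathbb Zv_2+\dots+\mathbb Zv_s\ \text{ is dense in }\mathbb R^N.\tag{5}$$
The quotient $\mathbb R^N/E$ has dimension $\dim W(Z)-1\ge1$. By (5), the $v_j$ span it but do not form a basis. So $e\ge1$, and there is a set $J\subset\{2,\dots,s\}$ of size $e$ such that the other $v_j$ form a basis.

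For probability vectors $w$, put $\Psi(w,P)=\sum_jw_j\Phi(z_j(P))$. At $w^*=(1/s,\dots,1/s)$, its derivative in $P$ along $\lambda\cdot\Phi$ is
$$-\frac1s\sum_jD\Phi(z_j^*)\,\nabla^2P^*(z_j^*)^{-1}D\Phi(z_j^*)^T\lambda.$$
This linear map has range $E$. Hence $(w,P)\mapsto(\Psi(w,P),(w_j)_{j\in J})$ is a submersion at $(w^*,P^*)$.

*Step 2: exact configurations.* We claim that there is $C$ such that, for all $(w,P)$ in a neighbourhood of $(w^*,P^*)$ and all large $n$, some $Y\in\mathcal M_n(\Psi(w,P))$ has $n_j$ points in $B_j$, where $\sum_jn_j=n$, and
$$|n_j-nw_j|\le C,\qquad\sum_j\sum_{y_i\in B_j}\big(P(y_i)-P(z_j)\big)<\kappa r^2.\tag{6}$$

By (1), the map $\Xi(\xi)=\sum_{l=1}^N\Phi(\xi_l)$ is a submersion at some $\xi^*$ whose points are as close to $z_1^*$ as we wish. So there is a neighbourhood $\mathcal X\subset B_1^N$ of $\xi^*$ on which $\sum_l(P^*(\xi_l)-P^*(z_1^*))<\kappa r^2/2$, and whose image contains a ball $B(\Xi(\xi^*),2\eta)$.

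Given integers $a_2,\dots,a_s$ and vectors $u_1,\dots,u_s\in\mathbb R^d$, set $n_j=\lfloor nw_j\rfloor+a_j$ for $j\ge2$, and $n_1=n-\sum_{j\ge2}n_j$. Place $n_j$ points at $z_j+u_j/(nw_j)$ for each $j$, and then move $N$ points of the first group to $\xi\in\mathcal X$. With $\vartheta_j=nw_j-\lfloor nw_j\rfloor$, we obtain
$$n(\Gamma_n(Y)-\Psi)=\Xi(\xi)-N\Phi(z_1)+\sum_{j\ge2}(a_j-\vartheta_j)\big(\Phi(z_j)-\Phi(z_1)\big)+\sum_jD\Phi(z_j)u_j+O(1/n),$$
where the remainder does not depend on $\xi$.

By (5) and compactness, there is a finite list of pairs $(a,u)$ with the following property. For every $\vartheta\in[0,1]^{s-1}$, one of them makes the explicit terms smaller than $\eta$ in norm at $(\xi,P)=(\xi^*,P^*)$.

For $P$ near $P^*$ and large $n$, the whole right side is then smaller than $2\eta$ at $\xi^*$. It therefore vanishes for some $\xi\in\mathcal X$. The points outside $\xi$ contribute $O(1/n)$ to the sum in (6), and the claim follows.

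*Step 3: counting.* Let $\mathcal T$ be the set of configurations of $\mathcal M_n(\Psi(w,P))$ with exactly $n_j$ points in each $B_j$. It is nonempty, closed and invariant under permutations. Since $\sum_iP(y_i)$ is prescribed, (6) holds throughout $\mathcal T$. By (4),
$$\sum_j\sum_{y_i\in B_j}|y_i-z_j|^2<r^2\qquad\text{on }\mathcal T.\tag{7}$$
No point reaches the boundary of its ball, so $\mathcal T$ is also open in $\mathcal M_n(\Psi(w,P))$.

By Step 1, the image of our neighbourhood contains a product $\Omega\times\Omega'$ of nonempty open sets, with $\Omega'\subset\mathbb R^e$. Fix $m\in\Omega$ and let $(w_j)_{j\in J}$ vary in $\Omega'$. By (6), we obtain at least $cn^e$ different vectors $(n_j)$, hence as many disjoint sets $\mathcal T$. Finally, $\Omega$ is an open subset of $\operatorname{conv}\Phi(\mathbb R^d)$, so it consists of moments of Gaussian mixtures. ∎

### 5.2 Two perturbation lemmas

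For $a\in\mathbb Z^s$ with $a_1=0$, define
$$T_a(Z):\mathcal V\to(\mathbb R^s/\mathbb Ra)\times\mathbb R^{ds},\qquad Q\mapsto(Q|_Z,\nabla Q|_Z).$$
The second condition in the definition of a confining set says exactly that all these maps are injective.

Let $Z$ consist of nondegenerate minimizers of $P_0\in\mathcal V$. For $P$ near $P_0$, we write $Z(P)$ for the perturbed minimizers, which depend analytically on $P$. Note that $\dim W(Z(P))\le\dim W(Z)$ near $P_0$.

**Lemma 12.** *Let $R\in\mathcal V$. Assume that every pair $Q_0,Q_1\in\mathcal V$ satisfying*
$$Q_0|_Z,\ Q_1|_Z\in\mathbb Ra,\qquad\nabla Q_0=0\ \text{ and }\ \nabla Q_1=\nabla^2Q_0\,(\nabla^2P_0)^{-1}\nabla R\ \text{ on }Z\tag{8}$$
*has $Q_0=0$. Then $T_a(Z(P_0+\epsilon R))$ is injective for small $\epsilon\ne0$. If the assumption holds for every $a$, then $Z(P_0+\epsilon R)$ is confining for some arbitrarily small $\epsilon$.*

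*Proof.* Write $T(\epsilon)$ for this map. Suppose that it has unit kernel vectors $Q_\epsilon\to Q_0$ along a sequence $\epsilon\to0$, $\epsilon\neq0$. Then $T(0)Q_0=0$ and $T(0)(Q_\epsilon/\epsilon)\to-T'(0)Q_0$. So $-T'(0)Q_0=T(0)Q_1$ for some $Q_1$. The minimizers move with velocity $-(\nabla^2P_0)^{-1}\nabla R$, so this is (8), a contradiction.

By analyticity of the minors, each $a$ then excludes only countably many $\epsilon$ in a fixed interval. This gives the last assertion. ∎

**Lemma 13.** *Let $\mathcal V=\mathcal P_t$, with $d\ge2$ and $t\ge4$. Assume that $\dim W(Z)<s$ and that $T_0(Z(P))$ is injective for some $P$ arbitrarily close to $P_0$. Then $Z(P)$ is confining for some $P$ arbitrarily close to $P_0$.*

*Proof.* Let $\mathcal U$ be the Zariski open set of complex polynomials of degree $t$ whose leading form has no nonzero critical point and whose $(t-1)^d$ critical points are nondegenerate. We first show, by the method of [17], that the monodromy group of the critical points over $\mathcal U$ is the full symmetric group.

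Cubics interpolate gradients at two distinct points. So the triples $(P,z,z')$ with $z\ne z'$ critical form a vector bundle over an irreducible base, and the group is 2-transitive.

To find a transposition, write $x=(x_1,x')$ and take $p'(\xi)=\xi^2(\xi^{t-3}-1)$ and $\tilde p'(\xi)=\xi^{t-1}-\xi$. Let $\mathcal G$ be the grid of critical points of $\sum_{a\ge2}\tilde p(x_a)$. Choose a linear form $\ell$ with $|\ell|\ge2$ on $\mathcal G\setminus\{0\}$, and consider the loop
$$\theta\mapsto p(x_1)+\sum_{a\ge2}\tilde p(x_a)+\epsilon^2x_1\big(\ell(x')+e^{i\theta}\big).$$
For small $\epsilon$, the critical points with $x_1^{t-3}$ near $1$ are not permuted. For the others, put $x_1=\epsilon\xi$. As $\epsilon\to0$, the equations become $\xi^2=\ell(x')+e^{i\theta}$ and $x'\in\mathcal G$, whose solutions are simple. Only the two solutions with $x'=0$ are exchanged. A 2-transitive group containing a transposition is the symmetric group.

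Consequently, the manifold $\mathcal Z_s$ of pairs formed by $P\in\mathcal U$ and an ordered $s$-tuple of its distinct critical points is connected.

Choose a real ball $\mathcal B\subset\mathcal U$ near $P_0$ on which $T_0$ is injective and $\dim W<s$. Suppose that it contains no confining example. By Baire's theorem and analyticity, there is $a\ne0$ for which $T_a$ is noninjective throughout $\mathcal B$. Its minors of order $\dim\mathcal V$ are holomorphic on $\mathcal Z_s$, so they vanish identically.

Thus, for $P\in\mathcal B$, the map $T_a$ is noninjective for every ordering of $Z(P)$. Since $T_0$ is injective, every permutation of $a$ is the vector of values of an element of $W(Z(P))$. Together with the constants, these vectors span $\mathbb R^s$. This contradicts $\dim W<s$. ∎

### 5.3 Construction of confining sets

Let $u$ be a monic polynomial of degree $k$ whose roots are real and simple, and let $\Lambda$ be its set of roots. Each function on $\Lambda^d$ has a unique *reduced* representative, of degree less than $k$ in each variable. Perturbing sums of the $u(x_i)^2$ is the idea behind Hilbert's construction [8]. The first two examples below have ten zeros, like the forms of Robinson and of Choi, Lam and Reznick; see [18].

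**The minimal cases.** Suppose that $P_0$ vanishes on $Z$, that it spans the polynomials singular on $Z$, and that $W(Z)|_Z$ has codimension at least two in $\mathcal V|_Z$. Then $\dim W(Z)\le s-1$. Choose $R$ with $R|_Z\notin W(Z)|_Z$.

A solution of (8) with $a=0$ and $Q_0=P_0$ would give an element $R-Q_1$ of $W(Z)$ with the same values as $R$, which is impossible. So Lemmas 12 and 13 provide a confining set. We verify these hypotheses in two cases, splitting $\mathcal V$ according to the characters of a symmetry group of $Z$.

*The case $(d,k)=(3,2)$.* In coordinates $x,y,z$, let
$$P_0=(x^2+y^2+z^2-1)^2+5(x^2y^2+y^2z^2+z^2x^2)-8xyz.$$
It is singular at the six points $\pm\mathbf e_i$, with Hessian eigenvalues $2,8,18$. It is also singular at the four points $\frac12(\pm1,\pm1,\pm1)$ with positive product, with eigenvalues $3,3,12$. Let $Z$ consist of these ten points, and use the group of even sign changes.

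An invariant quartic has the form
$$c_0+\sum a_ix_i^2+\sum b_ix_i^4+\sum_{i<j}c_{ij}x_i^2x_j^2+\gamma xyz.$$
If it is singular on $Z$, subtract $c_0P_0$. The conditions at the $\mathbf e_i$ give $a_i=b_i=0$. At $\frac12(1,1,1)$, Euler's identity gives $\gamma=0$, and then $c_{ij}=0$.

A quartic with the character of $x$ and zero gradient at the $\mathbf e_i$ has the form
$$ax(1-x^2/3-y^2-z^2)+byz(1-y^2-z^2)+cx^2yz.$$
Its gradient at $\frac12(1,1,1)$ vanishes only if $a+c=0$ and $c=4a$, that is, $a=c=0$. Its value there is then $b/8$. The other two characters are similar.

So the singular quartics are the multiples of $P_0$. Moreover, elements of $W(Z)$ take equal values at $\mathbf e_i$ and $-\mathbf e_i$, so the codimension is at least three.

*The case $(d,k)=(2,3)$.* In polar coordinates, let
$$P_0=11r^6-54r^5\cos5\theta+75r^4-48r^2+16.$$
It equals $(r-1)^2(r-2)^2(11r^2+12r+4)+54r^5(1-\cos5\theta)$. Its ten zeros, with $r\in\{1,2\}$ and $\theta\in\frac{2\pi}5\mathbb Z$, are nondegenerate minimizers. We complexify and split according to the angular frequency modulo $5$.

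* *Class $0$.* For a singular element, the angular derivative removes the term $r^5\sin5\theta$. Subtracting a multiple of $P_0$ leaves a cubic in $r^2$ with two double roots, hence zero.
* *Class $1$.* Here $Q=f(r)e^{i\theta}+g(r)e^{-4i\theta}+cr^6e^{6i\theta}$, with $f\in\operatorname{span}(r,r^3,r^5)$ and $g\in\operatorname{span}(r^4,r^6)$. If $Q$ is singular, then $Q=\partial_\theta Q=0$ gives $g=cr^6$ at $r=1,2$, hence identically. Then $f+2cr^6$ has four terms and two positive double roots. By Descartes' rule, $Q=0$.
* *Class $2$.* Here $Q=r^2\varphi(r^2)e^{2i\theta}+g(r)e^{-3i\theta}$, with $\deg\varphi\le2$ and $g\in\operatorname{span}(r^3,r^5)$. If $Q\in W(Z)$, then $2r^2\varphi(r^2)=3g$ and $(r^2\varphi(r^2)+g)'=0$ at $r=1,2$. So $g$ determines $Q$, and $Q=\frac52g$ on the positive axis at these radii. In particular, singular elements vanish. The choice $g=r^3$ is impossible, since it would give $\varphi(4)>\varphi(1)$ with $\varphi'(1),\varphi'(4)<0$. This class therefore contributes at most one dimension to $W(Z)|_Z$, and two to $\mathcal V|_Z$.

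The classes $-1$ and $-2$ are conjugate to these, and the hypotheses follow.

**The plane, $k\ge4$.** Let $Z=\Lambda^2$ and $P_0=\frac12(u(x_1)^2+u(x_2)^2)$. For $R\in\mathcal P_{2k}$, let $\Pi(R)$ be the pair
$$\big(\partial_1R/u'(x_1),\ \partial_2R/u'(x_2)\big)$$
of functions on $Z$, each taken modulo $\mathcal P_k|_Z$.

By Euclidean division, a polynomial of $\mathcal P_{2k}$ that vanishes on $Z$ equals $u(x_1)B_1+u(x_2)B_2$ with $B_i\in\mathcal P_k$. So $\Pi$ vanishes on it. If it is singular, the $B_i$ vanish on $Z$, and it equals $\frac12\sum c_{ij}u(x_i)u(x_j)$ for a constant symmetric matrix $c$. As $\Pi$ also vanishes on $W(Z)$, we get
$$s-\dim W(Z)\ge\operatorname{rank}\Pi-3.\tag{9}$$

In the reduced representative of $1/u'$, the coefficient of $\xi^{k-1}$ is $\beta=\sum_\Lambda u'^{-2}>0$. For $b=2,3$, the second component of $\Pi(x_1x_2^b)$ is zero, and the first has leading term $\beta x_1^{k-1}x_2^b$. By symmetry, $\operatorname{rank}\Pi\ge4$, so $\dim W(Z)<s$.

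For $a=0$ and $Q_0=\frac12\sum c_{ij}u(x_i)u(x_j)$, system (8) implies $c\,\Pi(R)=0$. For $R=x_1x_2^2+x_1^2x_2$ we have
$$\Pi(R)=\beta\,(x_1^{k-1}x_2^2,\ x_1^2x_2^{k-1}).$$
These two components are linearly independent since $k\ge4$, so $c=0$. Lemmas 12 and 13 give a confining set.

For later use, note that $\partial_1R/u'(x_1)$ ranges over a space of functions on $Z$ of codimension at most $k$, and that $\mathcal P_k|_Z$ has codimension $\binom{k-1}2$. By (9), the confining set satisfies $e\ge\binom{k-1}2-k-3$. This is at least $k^2/4+1$ for $k\ge12$.

**Raising the dimension.** Let $Z\subset\mathbb R^d$ be confining for $\mathcal P_{2k}$, with polynomial $P$, where $d,k\ge2$. No nonzero $q\in\mathcal P_k$ vanishes on $Z$, since $q^2$ would be singular. In the variables $(x,y)\in\mathbb R^{d+1}$, put
$$Z'=Z\times\Lambda,\qquad P_0=P(x)+\tfrac12u(y)^2,\qquad R=x_1^ky+\tfrac12x_2^ky^2.$$

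Suppose that $Q|_{Z'}\in\mathbb Ra$ and $\nabla_xQ=0$ on $Z'$. Since $Z$ is confining, $Q$ is constant on each hyperplane $y=\lambda$, $\lambda\in\Lambda$. Hence
$$Q=c(y)+u(y)B(x,y),\qquad\deg B\le k.\tag{10}$$

Consider a solution of (8). Apply (10) to $Q_0$. The condition $\partial_yQ_0=0$ makes $B(\cdot,\lambda)$ constant on $Z$, hence constant. So $\nabla_xB$, of degree less than $k$, vanishes on $k$ hyperplanes. Therefore $Q_0$ depends only on $y$.

It follows that (10) also applies to $Q_1$. With $\gamma_\lambda=Q_0''(\lambda)/u'(\lambda)^2$, we obtain
$$c'(\lambda)+u'(\lambda)B(x,\lambda)=\gamma_\lambda(x_1^k+\lambda x_2^k)$$
on $Z$, hence for all $x$. Let $\beta_1,\beta_2$ be the coefficients of $x_1^k,x_2^k$ in $B$. Then $\gamma_\lambda=\beta_1u'(\lambda)$ and $\lambda\beta_1=\beta_2$ for every $\lambda\in\Lambda$. So $\beta_1=0$ and all $\gamma_\lambda$ vanish.

Thus $Q_0'$ has $k$ double zeros and degree less than $2k$. So $Q_0$ is constant, and it is zero because $a_1=0$. Lemma 12 gives a confining set in dimension $d+1$.

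Restriction to the hyperplanes maps $W(Z')$ into $W(Z)^k$, with kernel $\mathbb Ru^2$. The new exponent is therefore at least $ke-1$. By induction, $e\ge k^d/4+1$ for $k\ge12$.

**Hyperbolic crosses.** Let $k=\lfloor(L-1)/2\rfloor\ge3$, and choose roots $\lambda_1,\dots,\lambda_k$ that are algebraically independent over $\mathbb Q$. Put
$$Z=\Lambda^d,\qquad P_0=\tfrac12\sum_iu(x_i)^2,\qquad R=\sum_{i\ne j}x_i^2x_j.$$
In $\mathcal H_L$, a monomial in several variables has all exponents less than $k$, unless it is $x_i^kx_j$. Every $Q\in\mathcal H_L$ is therefore of the form
$$Q=\sum_iq_i(x_i)+\sum_{i\ne j}c_{ij}u(x_i)x_j+\tilde Q,$$
where $\deg q_i\le2k+1$, and $\tilde Q\in\mathcal H_L$ is reduced with every monomial involving at least two variables. In the reduced form of $\partial_iQ$, the terms that involve a variable other than $x_i$ add up to
$$u'(x_i)\sum_{j\ne i}c_{ij}x_j+\partial_i\tilde Q.\tag{11}$$

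Consider a solution of (8). For $Q_0$, expression (11) vanishes. The coefficient of $x_i^{k-1}$ gives $c_{ij}=0$, and then $\tilde Q_0=0$. So $Q_0=\sum q_i(x_i)$ with $q_i'=0$ on $\Lambda$.

Let $\gamma_i$ be the reduced form of $q_i''/u'^2$. For $Q_1$, expression (11) equals the reduced form of $\gamma_i(x_i)\sum_{j\ne i}(2x_ix_j+x_j^2)$. Hence every monomial of $\tilde Q_1$ involves exactly two variables, with exponents at most two.

Let $\alpha x_i^2x_j^2+\beta x_i^2x_j+\beta'x_ix_j^2+\delta x_ix_j$ be the part of $\tilde Q_1$ in $x_i,x_j$. Comparing the coefficients of $x_j^2$ and of $x_j$ gives
$$\gamma_i=2\alpha x_i+\beta',\qquad c_{ij}u'(x_i)+2\beta x_i+\delta=4\alpha x_i^2+2\beta'x_i.$$
If $k\ge4$, comparing degrees gives $c_{ij}=\alpha=0$. If $k=3$, then $\alpha=0$ because $L<9$, and again $c_{ij}=0$. So $\beta=\beta'$ and $\delta=0$. All the $\gamma_i$ equal one constant $\gamma$, and $Q_1-\gamma R$ is a sum of functions of one variable.

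Since $Q_1|_Z\in\mathbb Ra$, the mixed second differences of $Q_1$ on $Z$ are integer multiples of one real number. Two of them are
$$2\gamma(\lambda_1-\lambda_2)^2(\lambda_1+\lambda_2)\quad\text{and}\quad2\gamma(\lambda_2-\lambda_3)^2(\lambda_2+\lambda_3).$$
Algebraic independence forces $\gamma=0$. Then $q_i'$ has double zeros on $\Lambda$, so $q_i'=\kappa_iu^2$.

In the same way, $\kappa_i\int_{\lambda_1}^{\lambda_2}u^2$ and $\kappa_i\int_{\lambda_2}^{\lambda_3}u^2$ are commensurable. The ratio of the two integrals is a nonconstant rational function of the roots with rational coefficients, so it is irrational. Thus $\kappa_i=0$ and $Q_0=0$. Lemma 12 gives a confining set with $k^d$ points.

All cases of Theorem 3 are now covered. The theorem follows from Proposition 11 and Lemma 6. ∎

## 6 Proofs of Theorem 1 and Corollary 4

In view of Theorems 2 and 3, only odd degrees remain: $t=3$, and $t\ge5$ with $d\ge2$.

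### 6.1 Cubic test functions

Let $t=3$. The difficulty is that a few points at distance of order $\sqrt n$ may carry part of the covariance, so that the proof of Lemma 9 breaks down. We handle them by treating $1/n$ as a real parameter.

**Lemma 14.** *There is $R>0$ such that, for each $\eta>0$ and all large $n$, every component of $\mathcal M_n(m)$ contains a configuration with at most $N$ points outside $\bar B(0,R)$, these points satisfying $\sum|y_i|^2\le\eta n$.*

*Proof.* Let $g=-\sqrt{1+|x|^2}$, $R_0^2=2+2\int|x|^2d\mu$ and $6\kappa=(1+R_0^2)^{-3/2}$. Let $U=g+P$ with $P\in\mathcal P_3$. We have $|\nabla P|\le1$ at critical points of $U$. Also $\nabla^2P\succeq0$ on $\Sigma(U)$, and $\nabla^2P\succeq6\kappa I$ on $\Sigma(U)\cap\bar B(0,R_0)$.

Every cubic in one variable satisfies
$$p(1)-p(0)=\tfrac23p'(0)+\tfrac13p'(1)+\tfrac16p''(0).$$
Hence, if $z_0\in\Sigma(U)\cap\bar B(0,R_0)$ and $\nabla U(x)=0$, then
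$$U(x)-U(z_0)\ge\kappa|x-z_0|^2-2|x-z_0|.\tag{12}$$
If moreover $x\in\Sigma(U)$, exchanging the two points gives $U(x)-U(z_0)\le2|x-z_0|$. Therefore
$$|x-z_0|\le4/\kappa,\qquad|U(x)-U(z_0)|\le8/\kappa.\tag{13}$$

Set $R=R_0+4/\kappa$. Suppose that, for infinitely many $n$, some component contains no configuration of the required type. That type is a closed condition, so the minimizers $Y_\delta$ of (2) are not of that type for small $\delta$.

By Lemma 5, all but $N$ of their points lie in $\Sigma(U)$. For $n>2N$, one of these lies in $\bar B(0,R_0)$, by Markov's inequality. By (13), all of them then lie in $\bar B(0,R)$.

Set aside $N$ points that include those outside $\Sigma(U)$. By Carathéodory's theorem, replace the others by $N+2$ weighted atoms chosen among them, with the same mass and the same integrals of $\Phi$ and $g$. For $\omega=1/n$ and all small $\delta$, we obtain a probability measure
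$$\nu=\omega\sum_{i=1}^N\delta_{y_i}+\sum_{j=0}^{N+2}w_j\delta_{z_j},\qquad w_j\ge0,$$
such that, with $U=g+\delta^{-1}(\int\Phi\,d\nu-m)\cdot\Phi$,
$$\nabla U(y_i)=0,\quad z_j\in\Sigma(U),\quad|z_0|\le R_0,\quad\omega\sum_i|y_i|^2\ge\eta,\quad-R_0\le G_\delta(\nu)\le0.$$
These conditions are semialgebraic in all the variables, including $\omega$ and $\delta$.

Fix a small $\omega_1>0$, and let $E_\delta$ be the set of $\omega\in(0,\omega_1)$ for which they can be met. The set of $\omega$ that belong to $E_\delta$ for all small $\delta$ is semialgebraic and accumulates at $0$. So it contains an interval $(0,\omega_0)$. By Fatou's lemma,
$$\int_{E_\delta}\frac{d\omega}\omega\to\infty\quad\text{as }\delta\to0.\tag{14}$$

Choose the data as a semialgebraic function of $(\omega,\delta)$. By cell decomposition, $E_\delta$ is, up to finitely many points, a union of intervals on which the data are $C^1$ in $\omega$ and the $w_j$ are monotone. The number of these intervals is bounded independently of $\delta$.

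All atoms are critical points of $U$, and the total mass is constant. So on each interval, (12) and (13) give
$$\frac{d}{d\omega}G_\delta(\nu)=\sum_i\big(U(y_i)-U(z_0)\big)+\sum_j\dot w_j\big(U(z_j)-U(z_0)\big)\ge\frac{\kappa\eta}{4\omega}-\frac8\kappa\sum_j|\dot w_j|,$$
provided $\omega_1$ is small in terms of $\eta$, $R_0$ and $N$. Since $G_\delta$ and the monotone $w_j$ are bounded, $\int d\omega/\omega$ is bounded on each interval, uniformly in $\delta$. This contradicts (14). ∎

We can now prove connectedness. Take $\chi=1$ on $\bar B(0,R+1)$. Applying Lemma 7 to an independent sample of $\mu$ gives configurations $Y_n^*\in\mathcal M_n(m)$ with
$$\int A\,d\nu_{Y_n^*}\to\int A\,d\mu\succ0,\qquad\max_i|y_i^*|^3=o(n).$$

Suppose that, for infinitely many $n$, some component does not contain $Y_n^*$. By Lemma 14, it contains a configuration $Y_n$ whose points outside $\bar B(0,R)$ are indexed by a set $I_n$ with $\#I_n\le N$ and $\sum_{I_n}|y_i|^2=o(n)$. Along a subsequence, $\nu_{Y_n}$ converges to a measure on $\bar B(0,R)$ with the covariance of $\mu$. Its support contains affinely independent points $z_0,\dots,z_d$.

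*Step 1: spreading some points.* The four points
$$c\pm\sqrt2\cos\varphi\;v,\qquad c\pm\sqrt2\sin\varphi\;v$$
have moments up to order three that do not depend on $\varphi$. Starting from two points at $c+v$ and two at $c-v$, we can thus bring one point to any position on the segment between them. By iteration, $N2^d$ points at each vertex of a simplex suffice to occupy any $N$ prescribed positions in it.

Choose $\xi_1,\dots,\xi_N$ satisfying (1) in the simplex with vertices $z_0,\dots,z_d$. For each $\rho>0$, a fixed positive proportion of the points of $Y_n$ lie within $\rho$ of each $z_a$. Take a group of $N6^d$ such points, with indices outside $I_n$.

By Lemma 6, the group can be moved continuously, with its moments fixed, until $N2^d$ of its points coincide. Since $\sum|y_i-z_a|^2$ is preserved, the group stays within $\rho\sqrt{N6^d}$ of $z_a$.

For small $\rho$, one such group at each vertex therefore lets us place $N$ points as close to $\xi_1,\dots,\xi_N$ as we wish. Repeat this with a number of disjoint groups proportional to $n$. We may then assume that $\int A\,d\nu_{Y_n}\succeq\kappa'I$ for a fixed $\kappa'>0$, while the points with indices outside $I_n$ remain uniformly bounded.

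*Step 2: interpolation.* For $i\notin I_n$, the vectors
$$\big(\Phi(y_i^*)-\Phi(y_i),\ A(y_i^*)-A(y_i)\big)$$
are uniformly $o(n)$. By Steinitz's lemma, they can be ordered so that each partial sum is within $o(n)$ of the corresponding fraction of the total.

As $\tau$ goes from $0$ to $1$, move these points one after another, in this order and in equal times, along the segments from $y_i$ to $y_i^*$. Meanwhile, place the points indexed by $I_n$ at $(1-\tau)^{1/3}y_i$. Their contribution to the third moments is multiplied by $1-\tau$, and their contribution to the lower moments is $o(1)$. Finally, move them from $0$ to $y_i^*$.

Along this path, $\Gamma_n=m+o(1)$ and $\int A\,d\nu_Y$ is uniformly positive definite. Lemma 7 turns it into a path in $\mathcal M_n(m)$ from $Y_n$ to $Y_n^*$, a contradiction. ∎

### 6.2 Odd degrees $t\ge5$

Let $d\ge2$. We first find a set $Z$ of $s\ge2$ strict local minimizers of some $P\in\mathcal P_t$ on which no nonzero nonnegative element of $\mathcal P_t$ vanishes. Such an element would belong to $\mathcal P_{t-1}$ and be singular on $Z$. So a confining set for $\mathcal P_{t-1}$ works, unless $(d,t)=(2,5)$.

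In that case, take
$$P=r^3(r^2-10)\cos3\theta+\tfrac{35}4r^4-180r^2.$$
On the horizontal axis, its derivative is $5x(x-3)(x+4)(x+6)$. The points $x=3$ and $x=-4$ are nondegenerate minimizers along the axis. They are also nondegenerate minimizers in the angular direction, since $x^3(x^2-10)<0$ at both. Rotation by $2\pi/3$ gives a set $Z$ of six strict local minimizers.

These six points lie on no conic. Indeed, after splitting by the characters of the rotation group, this reduces to the independence of the pairs $(1,x^2)$ and $(x,x^2)$ on $\{3,-4\}$. Nonnegative quartics in two variables are sums of squares [8], so $Z$ has the required property.

Now put $m=\frac1s\sum_j\Phi(z_j)$. No supporting hyperplane of $\operatorname{conv}\Phi(\mathbb R^d)$ passes through $m$, so $m$ is the moment vector of a Gaussian mixture.

If $s$ divides $K$, each configuration with $n/s$ points at every $z_j$ is a strict local minimizer of $\sum_iP(y_i)$ in $(\mathbb R^d)^n$. This sum is constant on $\mathcal M^K$, so these configurations are isolated points of $\mathcal M^K$. There is more than one of them, and the proof of Theorem 1 is complete. ∎

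### 6.3 Proof of Corollary 4

Let $s$ be the size of the confining set. By Sard's theorem, some $m\in\Omega$ is a regular value of every $\Gamma_n$. Let $\mu$ be a Gaussian mixture with these moments. This gives the first assertion.

For the second, divide $\mathbb R^d$ into $2M$ consecutive parallel slabs of equal $\mu$-mass. Choose the even or the odd slabs with probability $1/2$, and draw one point from $\mu$ conditioned on each chosen slab. The expected empirical measure of this particle is $\mu$, and its points are separated by a fixed positive distance.

Take $K$ independent copies. By the law of large numbers and Lemma 7, moving each point by $o(1)$ gives a configuration of $\mathcal M^K$. Its energy is bounded uniformly in $K$ and $\varepsilon$.

For the third, take a component of a set $\mathcal T$ from Proposition 11. Since $M>s$, each particle $X^l$ has two points in the same ball $B_j$, at some distance $\rho_l$. By (7), $\sum_l\rho_l^2\le2r^2$. Jensen's inequality gives
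$$V^K\ge\frac1K\sum_{l=1}^K\frac1{\varepsilon+\rho_l}\ge\frac1{\varepsilon+r\sqrt{2/K}}.\qquad∎$$
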